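\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\algo}[1]{\texttt{#1}}

\begin{document}

\title{A Short Regret Analysis for Risk-Averse Non-Stationary Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strategy \algo{R-BOCPD-Risk-LCB} of Alami, Mahfoud and Achab combines a risk-aware index, forced exploration and one change-point detector per arm. Their main theorem bounds the expected number of sub-optimal pulls of an arm in terms of detection delays and false alarms. We prove this bound, with the same constants and for an arbitrary detector, by one union bound and a counting argument. The delay in the bound has to cover the optimal arm as well as the pulled arm. With the pulled arm's delay alone, we show that the bound is false arm by arm but true after summing over arms. We also give a short proof of the $\tilde{\Oh}(\sqrt{K_TT})$ regret rate for $K_T$ change-points in $T$ rounds, by rewriting the detector as a hypergeometric test.
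\end{abstract}

\section{Introduction}

A bandit algorithm that faces abrupt changes must decide when to discard its data. A common design runs a change-point detector on each arm and empties the arm's memory at every alarm. Alami, Mahfoud and Achab \cite{AMA} apply this design to risk minimization, pairing the \algo{Risk-LCB} index \cite{TPJ} with the Restarted Bayesian Online Change-Point Detector (\algo{R-BOCPD}) \cite{AMF}. A risk-neutral version appears in \cite{Alami}. The argument for their main result \cite[Theorem 2]{AMA} cuts time at changes and restarts and invokes the stationary regret theorem of \cite{TPJ} on each piece. That theorem in turn rests on concentration in Wasserstein distance.

The closest earlier result is Theorem 1 of Liu, Lee and Shroff \cite{LLS}, which has the same form in the risk-neutral case. Our accounting of sub-optimal pulls follows theirs and goes back to \cite{ACF}. The delicate point is that a memory has a random start and a random length. Besson et al.\ \cite{BKMS} report that \cite{LLS} wrongly applies Hoeffding's inequality with a random sample size and threshold. Their own analysis of per-arm restarts assumes well-spaced changes and works on the event that all of them are promptly detected. The modular analyses \cite{HGBV,GHBV} combine such an event with a stationary regret theorem.

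Our proof of the main theorem needs no detection event, stationary theorem, Wasserstein concentration or stopping-time argument. We generate all rewards of an arm from one list of uniform variables, a variant of the reward-stack model \cite[Section 4.6]{LS}. In round $t$, every up-to-date memory of the arm is then one of at most $t^2$ i.i.d.\ samples that do not depend on the algorithm. A union bound covers them all, and the rest is counting.

For the regret rate we use the principle that a silent test certifies the current estimate. It is familiar from \cite{AGO,WL}; see also \cite{GIZ} on tracking a mean through many changes. Hypergeometric tests for Bernoulli change-points are used in \cite{RTA}. Our counterexample adapts the change-of-measure argument of Garivier and Moulines \cite{GM}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\mathbb{I}\{E\}$ for the indicator of $E$. A binary word $z$ has length $|z|$, number of ones $S_z$ and, if nonempty, mean $\bar z=S_z/|z|$. Logarithms are natural.

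\paragraph{Key Contributions}
\begin{itemize}
\item We prove the main bound of \cite{AMA} from the Chernoff bound alone (Theorem~\ref{thm:main}). Section~\ref{sec:mainproof} contains the whole proof.
\item We derive the regret rate without importing any guarantee for \algo{R-BOCPD}. One version needs no condition on the size or spacing of the changes (Corollary~\ref{cor:regret}).
\item We show that the optimal arm's delay cannot be left out of the theorem, nor the logarithm out of the rate (Proposition~\ref{prop:lower}).
\end{itemize}

\section{A Review of Switching and Risk-Aware Bandits}

\subsection{Piecewise Stationary Bandits}
There are $A\ge2$ arms and $T$ rounds. In round $t$ the learner pulls an arm $A_t$ and observes its reward.

\begin{assumption}[Bernoulli rewards]\label{ass:bern}
Given the past, a pull of arm $a$ in round $t$ returns a Bernoulli variable with deterministic mean $\mu_{a,t}$.
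\end{assumption}

The vector of means changes in rounds $1<c_1<\dots<c_{K_T}\le T$, where $K_T\ge1$. Put $c_0=1$ and $c_{K_T+1}=T+1$. For $0\le k\le K_T$, \emph{period} $k$ consists of the rounds $c_k\le t<c_{k+1}$.

Let $\sigma^2>0$ be a common sub-Gaussian parameter of the centered rewards; $\sigma=1/2$ is always valid. The Chernoff bound says that an i.i.d.\ word $y$ with one of the means $\mu=\mu_{a,t}$ satisfies
\begin{equation}\label{eq:chernoff}
\Pp\bigl(|\bar y-\mu|>\sigma\xi/\sqrt{|y|}\bigr)\le2e^{-\xi^2/2}\qquad(\xi\ge0).
\end{equation}

\subsection{Risk-Aware Bandits}
Let $\rho$ be a risk measure and let $r(p)$ be its value on the Bernoulli law of mean $p$. In \cite{AMA}, $\rho$ is $L$-Lipschitz for the $L^1$ distance between quantile functions. For Bernoulli laws this distance is $|p-q|$, and we need only the following consequence.

\begin{assumption}[Lipschitz risk]\label{ass:lip}
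$|r(p)-r(q)|\le L|p-q|$ for all $p,q\in[0,1]$.
\end{assumption}

Write $\rho_{a,t}=r(\mu_{a,t})$. As in \cite{AMA}, the arm $a_t^\star$ of least risk is assumed unique. Define
\[
\Delta=\min_{t\in[T],\ a\ne a_t^\star}(\rho_{a,t}-\rho_{a_t^\star,t}),\qquad
\Nb_{a,T}=\sum_{t=1}^T\mathbb{I}\{A_t=a\ne a_t^\star\}.
\]
A round with $A_t\ne a_t^\star$ is a \emph{mistake}. Every gap is at most $L$, so the regret satisfies
\begin{equation}\label{eq:regret}
\mathcal R_T:=\E\sum_{t=1}^T(\rho_{A_t,t}-\rho_{a_t^\star,t})\le L\sum_a\E[\Nb_{a,T}].
\end{equation}

\section{Change-Point Detection as a Hypergeometric Test}\label{sec:cpd}

This section is needed for the regret rate but not for Theorem~\ref{thm:main}. The product of the successive Laplace predictions of a word $z$ of length $n$ is
\[
Q(z)=\frac{S_z!\,(n-S_z)!}{(n+1)!}=\frac1{(n+1)\binom n{S_z}}.
\]
\algo{R-BOCPD} raises an alarm on $z$ if some split $z=xy$ into nonempty words, with $m=|y|$, satisfies
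\begin{equation}\label{eq:test}
\eta_{n,m}\,Q(x)Q(y)>Q(z).
\end{equation}
The \emph{weights} $\eta_{n,m}>0$ are tuning parameters.\footnote{This is the recursion of \cite{AMF,AMA} unrolled, with $\eta_{n,m}=\eta_{1,n-m+1,n}\,\eta_{1,1,1}/\eta_{1,1,n}$ in their notation. We read the exponent of the initial weight, printed in \cite{AMA} with summands $l_{s',t-1}$, as the cumulative loss $\sum_{s'=r}^{t-1}l_{r,s'}$ of the oldest forecaster.} Substituting the formula for $Q$ gives
\begin{equation}\label{eq:H}
\frac{Q(z)}{Q(x)Q(y)}=\frac{(n-m+1)(m+1)}{n+1}\,H(x,y),\qquad
H(x,y)=\frac{\binom{n-m}{S_x}\binom m{S_y}}{\binom n{S_z}}.
\end{equation}
The factor in front of $H$ lies between $1$ and $m+1$. The number $H(x,y)$ is the probability of getting exactly $S_y$ ones in $m$ draws without replacement from the letters of $z$.

Hoeffding \cite[Theorems 1 and 4]{Hoeffding} showed that the mean of $m$ draws without replacement from a population in $[0,1]$ exceeds the population mean by at least $\varepsilon\ge0$ with probability at most $e^{-2m\varepsilon^2}$. The same holds for the lower tail. Hence
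\begin{equation}\label{eq:hyper}
H(x,y)\le\exp\bigl(-2m(\bar y-\bar z)^2\bigr).
\end{equation}

\section{Analysis in the Non-Stationary Risk-Aware Setting}

\subsection{\algo{Risk-LCB} with Per-Arm Restarts}
The \emph{memory} of an arm is the word of its rewards since its last restart, initially empty. If arm $b$ has memory $z$ at the start of round $t$, put
\[
N_b=|z|+n_0,\qquad \hat\mu_b=\frac{S_z+s_0}{N_b},\qquad
w_b=\frac{L\sigma g_t}{\sqrt{N_b}},\qquad I_b=r(\hat\mu_b)-w_b,
\]
where $g_t=32\sqrt{e\log t}+512$. If $N_b=0$, set $w_b=\infty$ and $I_b=-\infty$.

With probability $\beta$, independently of the past, a round is \emph{forced} and $A_t$ is uniform. Otherwise the round is \emph{greedy} and $A_t$ minimizes $I_b$. The reward is appended to the memory of $A_t$. If the detector raises an alarm on the resulting word, the arm is \emph{restarted}: its memory is emptied.

The pseudo-counts $s_0,n_0$ are unspecified in \cite{AMA}, whose proof treats them as zero. We allow any $0\le s_0\le n_0\le(128\sigma)^2$, where the cap is $4096$ for $\sigma=1/2$.\footnote{To see why a cap is imposed, take $r(p)=p$ and let $s_0=n_0\to\infty$ with $T$ fixed. The greedy choice becomes an arm with the most zeros in memory, regardless of its empirical mean.}

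\paragraph{Delays and False Alarms}
Arm $b$ is \emph{stale} in round $t$ if its mean changed at some $c_k\le t$ and it was not restarted in any of the rounds $c_k,\dots,t-1$. If an arm is not stale, its whole memory was drawn at its current mean.

Within period $k$, the stale rounds of $b$ form an initial segment, which ends no later than the first restart of $b$ in that period. Its length $d_{b,k}$ is the \emph{own delay} of $b$, and $d_{b,0}=0$. Since a pull of $a$ is judged against the optimal arm, the \emph{detection delay} for $a$ is
\begin{equation}\label{eq:D}
D_{a,k}=\max\{d_{a,k},\,d_{a^\star_{c_k},k}\}.
\end{equation}
Delays are thus truncated at the next change-point, which only strengthens the upper bounds below.

A restart of an arm that is not stale is a \emph{false alarm}. Let $F_T^b$ be the number of false alarms of $b$ and, following \cite{AMA}, write $\E[F_T]=\max_b\E[F_T^b]$. Apart from false alarms, an arm is restarted at most once per period and never in period $0$.

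\subsection{Sub-Optimal Pulls and Regret Bound}

\begin{theorem}[Number of sub-optimal pulls]\label{thm:main}
Under Assumptions~\ref{ass:bern} and~\ref{ass:lip}, for any detector, any $\beta\in(0,1)$ and any arm $a$,
\begin{equation}\label{eq:main}
\E[\Nb_{a,T}]\le\frac{\beta T}A+\sum_{k=1}^{K_T}\E[D_{a,k}]
+\bigl(K_T+\E[F_T]\bigr)\left[\frac{4L^2\sigma^2\bigl(32\sqrt{e\log T}+512\bigr)^2}{\Delta^2}+28A\right].
\end{equation}
The sum of these inequalities over $a$ remains true with $d_{a,k}$ in place of $D_{a,k}$.
\end{theorem}

Inequality \eqref{eq:main} is \cite[Theorem 2]{AMA}, with the misprinted $\alpha$ read as $\beta$ and the smallest gap taken over all periods. The lower bound on the size of changes assumed there is not needed. The delay in \cite{AMA} can be read in two ways: the proof introduces it as the own delay of $a$, then bounds it by the worst case over all arms that change at $c_k$. The quantity \eqref{eq:D} is at most this worst-case delay. Proposition~\ref{prop:lower} shows that the own delay is not enough.

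\begin{corollary}[Finite-time regret]\label{cor:regret}
Run \algo{R-BOCPD} with weights at least $T^{-\kappa}$, for a constant $\kappa\ge0$, tuned so that $\E[F_T]\le1/T$. The constant weight $T^{-6}$ qualifies. Let $\beta=\sqrt{AK_T/T}<1$ and $\ell=\sqrt{(\kappa+1)(\log T)/2}$.
\begin{enumerate}
\item[(i)] Suppose that every change in a mean has size at least $\lambda>0$. Put $q=\lfloor4(\ell+\sqrt{2\log T})^2/\lambda^2\rfloor+1$ and $\tau=\lceil2Aq/\beta\rceil$. If every period has at least $2\tau$ rounds, then
\[
\mathcal R_T=L\cdot\Oh\left(\frac{AK_TL^2\sigma^2\log T}{\Delta^2}+\frac{\log T}{\lambda^2}\sqrt{AK_TT}\right),
\]
with a constant that depends only on $\kappa$.
\item[(ii)] For changes of any size and spacing, with $v=L^2(2\ell+\frac52\sigma g_T)^2/\Delta^2$,
\[
\mathcal R_T\le L(12v+17)\sqrt{AK_TT}.
\]
This is $\Oh(\sqrt{AK_TT}\log T)$ for fixed $L,\sigma,\Delta,\kappa$.
\end{enumerate}
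\end{corollary}

Part (i) corresponds to \cite[Corollary 1]{AMA}. It makes explicit the spacing assumed in that proof. It also restores the factors suppressed there: $L$ from \eqref{eq:regret}, $A$ from the sum over arms, and $\lambda^{-2}\log T$ from the delay.

\subsection{Forced Exploration and the Optimal Arm's Delay}
An arm that looks bad is sampled almost only in forced rounds. If it becomes optimal, the learner keeps pulling another arm, which may not have changed at all.

\begin{proposition}\label{prop:lower}
Let $A=2$, $r(p)=p$, $L=1$, $\sigma=1/2$ and $\beta=\sqrt{2/T}$. Use any detector with $\E[F_T]\le1$ on all instances with at most one change. For all large $T$ there is an instance with $K_T=1$, $\Delta=1/4$ and one change of size $1/2$ at a time in $[T/3,2T/3]$, in which arm $1$ never changes and
\[
\E[\Nb_{1,T}]=\Omega(\sqrt T\log T).
\]
\end{proposition}

Here $d_{1,1}=0$, so \eqref{eq:main} with own delays would give the false bound $\Oh(\sqrt T)$. Moreover $\mathcal R_T\ge\E[\Nb_{1,T}]/4$. Thus the $\tilde{\Oh}$ rate in the abstract of \cite{AMA} is correct, but the square-root term displayed in its Corollary~1 needs a factor $\log T$.

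\subsection{Proof Sketch}
Theorem~\ref{thm:main} takes three steps. A union bound shows that every memory that is not stale is accurate. A greedy mistake between two accurate arms then forces the pulled arm to have a short memory. Finally, each pull lengthens that memory, so few such mistakes fit between two restarts.

\subsection{Detailed Proofs}

\subsubsection{Bounding $\E[\Nb_{a,T}]$ (proof of Theorem~\ref{thm:main})}\label{sec:mainproof}
\mbox{}

\emph{Step 1: One union bound.}
Draw independent uniform variables $U_{b,j}$ on $[0,1]$, independent of the learner's randomization. Number the pulls of each arm from round $1$, ignoring restarts. Let the $j$-th pull of $b$, if made in round $t$, return $\mathbb{I}\{U_{b,j}\le\mu_{b,t}\}$. Each pull uses a new variable, so the rewards have the required law.

A \emph{$(b,t)$-block} is a word $(\mathbb{I}\{U_{b,j}\le\mu_{b,t}\})_{j\in J}$, where $J$ is a nonempty interval of $[t]$. For fixed $b$ and $t$ there are at most $t^2$ blocks, and each is i.i.d.\ with mean $\mu_{b,t}$. Let $G_t$ be the event that
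\[
|\bar y-\mu_{b,t}|\le\sigma\sqrt{8\log t/|y|}\quad\text{for every arm $b$ and every $(b,t)$-block $y$.}
\]
By \eqref{eq:chernoff}, $\Pp(G_t^c)\le At^2\cdot2t^{-4}$. Hence $\sum_t\Pp(G_t^c)\le4A$.

\emph{Step 2: A mistake needs a short memory.}
Suppose that $G_t$ holds and $b$ is not stale. Its memory $z$ is then empty or a $(b,t)$-block. So, if $N_b>0$,
\[
|\hat\mu_b-\mu_{b,t}|\le\frac{\sigma\sqrt{8|z|\log t}+n_0}{N_b}
\le\frac{\sigma\sqrt{8\log t}+\sqrt{n_0}}{\sqrt{N_b}}\le\frac{\sigma g_t}{4\sqrt{N_b}}.
\]
Assumption~\ref{ass:lip} gives $\rho_{b,t}-\frac54w_b\le I_b\le\rho_{b,t}$, which also holds if $N_b=0$.

Call a mistake \emph{regular} if the round is greedy, $G_t$ holds, and neither $A_t$ nor $a_t^\star$ is stale. At a regular mistake with $A_t=a$,
\[
\rho_{a,t}-\tfrac54w_a\le I_a\le I_{a_t^\star}\le\rho_{a_t^\star,t}\le\rho_{a,t}-\Delta,
\qquad\text{so}\qquad N_a\le u:=\frac{25L^2\sigma^2g_T^2}{16\Delta^2}.
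\]

\emph{Step 3: Counting.}
Each pull of $a$ increases $N_a$ by one until the next restart, and $a$ is restarted at most $K_T+F_T^a$ times. On every trajectory, the number of regular mistakes with $A_t=a$ is therefore at most
\begin{equation}\label{eq:count}
(1+K_T+F_T^a)(u+1).
\end{equation}
Any other mistake with $A_t=a$ is a forced pull of $a$, or occurs when $G_t$ fails, or occurs in one of the $\sum_kD_{a,k}$ rounds in which $a$ or $a_t^\star$ is stale. Since $K_T\ge1$,
\[
\E[\Nb_{a,T}]\le\frac{\beta T}A+4A+\sum_{k=1}^{K_T}\E[D_{a,k}]+2\bigl(K_T+\E[F_T]\bigr)(u+1).
\]
This implies \eqref{eq:main}, because $25/8\le4$ and $4A+2\le28A$.

If we count the mistakes of all arms together, each round with a stale arm is charged only once. This gives
\begin{equation}\label{eq:sum}
\sum_a\E[\Nb_{a,T}]\le\beta T+4A+\sum_{k=1}^{K_T}\E\bigl[\max_bd_{b,k}\bigr]+2A\bigl(K_T+\E[F_T]\bigr)(u+1).
\end{equation}
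The second assertion follows from $\max_bd_{b,k}\le\sum_bd_{b,k}$.\hfill$\blacksquare$

\medskip
\subsubsection{Guarantees for \algo{R-BOCPD}}
\mbox{}

\begin{lemma}\label{lem:cpd}
(a) Suppose that all weights are at least $T^{-\kappa}$ and that a word $z$ of length at most $T$ raises no alarm. Then every nonempty prefix or suffix $y$ of $z$ satisfies $|\bar y-\bar z|\le\ell/\sqrt{|y|}$.

(b) If all weights are at most $\eta$, then $\E[F_T]\le T^5\eta$.
\end{lemma}

\begin{IEEEproof}
(a) The case $y=z$ is trivial. For a split $z=xy$, \eqref{eq:test} and \eqref{eq:H} give $H(x,y)\ge T^{-\kappa-1}$. Now \eqref{eq:hyper} gives the claim for suffixes. Prefixes follow because $H$ is symmetric in $x$ and $y$.

(b) The word that triggers a false alarm of $b$ in round $t$ is a $(b,t)$-block. By \eqref{eq:H}, it has a split with $H(x,y)<\eta$. Fix the round, the interval $J$ and the position of the split, which can be done in at most $T^4$ ways. Given the number of ones in the block, $S_y$ is hypergeometric and takes at most $T$ values, and $H(x,y)$ is the probability of the observed value. Hence $\Pp(H(x,y)<\eta)\le T\eta$. Summing over the choices gives the claim.
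\end{IEEEproof}

\medskip
\subsubsection{Finite-time regret (proof of Corollary~\ref{cor:regret})}
Lemma~\ref{lem:cpd}(b) shows that the weight $T^{-6}$ qualifies.

\emph{Part (i).} Consider the following three events.
\begin{itemize}
\item There is no false alarm. This fails with probability at most $A/T$.
\item For all $b$ and $t\le T$, every $(b,t)$-block $y$ has $|\bar y-\mu_{b,t}|\le\sqrt{2\log T/|y|}$. By \eqref{eq:chernoff} with $\sigma=1/2$, this fails with probability at most $2A/T$.
\item Any $\tau$ consecutive rounds contain at least $q$ forced pulls of each arm. Each count is binomial with mean at least $2q$, and $q\ge8\log T$. By the multiplicative Chernoff bound, this fails with probability at most $ATe^{-q/4}\le A/T$.
\end{itemize}
We claim that if all three hold, then $d_{b,k}\le\tau$ for all $b$ and $k$. Otherwise take a violation with $k$ minimal. Arm $b$ is not stale in the last $\tau$ rounds of period $k-1$, and it is stale in rounds $c_k,\dots,c_k+\tau$. So its mean changes at $c_k$, and it is not restarted in rounds $c_k-\tau,\dots,c_k+\tau-1$.

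Its memory at the start of round $c_k+\tau$ is therefore $xy$, where $x$ is a $(b,c_k-1)$-block and $y$ is a $(b,c_k+\tau)$-block, both of length at least $q$. This word raised no alarm. Lemma~\ref{lem:cpd}(a) and the triangle inequality give the contradiction
\[
\lambda\le|\mu_{b,c_k-1}-\mu_{b,c_k}|\le2(\ell+\sqrt{2\log T})/\sqrt q<\lambda.
\]
Since $\sum_k\max_bd_{b,k}\le T$ always, its expectation is at most $K_T\tau+4A$. Substitute this in \eqref{eq:sum} and \eqref{eq:regret}, and use $AK_T\le\beta T=AK_T/\beta=\sqrt{AK_TT}$.

\emph{Part (ii).} Let $z$ be the memory of $b$ at the start of round $t$, and let $y$ be its suffix collected in the current period. Call $b$ \emph{young} if $|y|\le v$. Suppose that $G_t$ holds and $b$ is not young. Then $y$ is a $(b,t)$-block and $z$ raised no alarm. Also $|\hat\mu_b-\bar z|\le n_0/N_b\le\sqrt{n_0/|y|}$. Therefore
\[
|I_b-\rho_{b,t}|\le w_b+L\bigl(|\hat\mu_b-\bar z|+|\bar z-\bar y|+|\bar y-\mu_{b,t}|\bigr)
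\le\frac{L(\ell+\frac54\sigma g_T)}{\sqrt{|y|}}<\frac\Delta2.
\]
So a greedy mistake on $G_t$ requires $A_t$ or $a_t^\star$ to be young.

Fix an arm $b$ and a period. The arm is restarted at most $1+F_T^b$ times in that period. As in Step~3, it is pulled while young at most $(2+F_T^b)(v+1)$ times, which is at most $3(v+1)$ in expectation. Youth is determined by the past, and given the past $b$ is pulled with probability at least $\beta/A$. Hence $b$ is young in at most $3(v+1)A/\beta$ rounds of the period in expectation.

Apply the first bound to every arm and the second to the optimal arm of each period:
\[
\sum_a\E[\Nb_{a,T}]\le\beta T+4A+3(K_T+1)(v+1)\Bigl(A+\frac A\beta\Bigr)\le(12v+17)\sqrt{AK_TT}.
\]
Inequality \eqref{eq:regret} completes the proof.\hfill$\blacksquare$

\medskip
\subsubsection{The counterexample (proof of Proposition~\ref{prop:lower})}
Let $\Pp_0$ be the law of the run with constant means $(1/2,3/4)$. No arm is ever stale. Steps 1 and 2 and the count \eqref{eq:count} do not use $K_T\ge1$. They bound the expected number of greedy pulls of arm $2$ by $8+2(u+1)=\Oh(\log T)$.

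Put $m=\lfloor\frac14\log T\rfloor$ and $h=\lfloor m/(2\beta)\rfloor$. The interval $[T/3,2T/3]$ contains $\Omega(T/h)$ disjoint windows of $h$ rounds. In one of them, say $W$, the $\Pp_0$-probability of a greedy pull of arm $2$ is $\Oh(hT^{-1}\log T)=\Oh(T^{-1/2}\log^2T)$. Let $\Pp_1$ be the law of the run when the mean of arm $2$ drops to $1/4$ in the first round of $W$ and stays there.

Let $E$ be the event that arm $2$ is pulled greedily in $W$ and that at most $m$ forced rounds of $W$ precede the first such pull. Consider a history in $E$, stopped just before the reward of that pull. It contains at most $m$ post-change rewards of arm $2$, each with likelihood ratio at most $3$. Summing over these histories gives
\[
\Pp_1(E)\le3^m\Pp_0(E)=\Oh\bigl(T^{(\log3)/4-1/2}\log^2T\bigr)=o(1).
\]
By Markov's inequality, $W$ contains at most $m$ forced rounds with probability at least $1/2$. If this happens and $E$ does not, arm $1$ is pulled at least $h-m$ times in $W$, where it is sub-optimal. Under $\Pp_1$ we thus have $\E[\Nb_{1,T}]\ge(\frac12-o(1))(h-m)=\Omega(\sqrt T\log T)$.\hfill$\blacksquare$

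\section{Limitations \& Future Work}

\paragraph{Reward Distributions}
Like \cite{AMA}, we treat Bernoulli rewards. This reduces the estimation of a risk to the estimation of a mean, and it gives the identity \eqref{eq:H}. Other laws would require a concentration inequality for the empirical risk of a block.

\paragraph{Gaps and Tuning}
Corollary~\ref{cor:regret}(ii) removes the conditions on the changes at the price of a factor $\Delta^{-2}$ in the leading term. We do not claim that this dependence is optimal. As in \cite{AMA}, the choice of $\beta$ uses $T$ and $K_T$.

\end{document}
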